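\documentclass[sigconf, nonacm]{acmart}

\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{etoolbox}
\AtEndPreamble{
  \theoremstyle{acmdefinition}
  \newtheorem{assumption}[theorem]{Assumption}
}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\Fam}{\mathcal{H}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\fair}{\mathrm{f}}
\newcommand{\prob}{\mathrm{p}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\Prog}{\operatorname{Prog}}

\begin{document}

\title[Deciding Topologically Fair Reach-Avoid Games]{Topologically Fair Reach-Avoid Games on Bounded Semialgebraic Systems: Decidable on the Line, Undecidable in the Plane}
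\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Topological fairness, introduced by Nazeri, Abate, Schmuck, and Soudjani, replaces a stochastic disturbance by a fair adversary on a continuous state space. Their fixed point for reach-avoid objectives is proved exact under the assumption that its iteration terminates. We ask whether the fair winning domain can be computed without this assumption. We answer the question for semialgebraic systems with finitely many inputs, a bounded safe set, and an additive disturbance that ranges over a box.

In dimension one, the fair and the almost-sure winning domains are semialgebraic and computable, even when the iteration runs forever. In every dimension, membership in the fair winning domain is in $\Sigma^0_2$. In dimension two it is $\Sigma^0_2$-complete, already for the fixed linear dynamics $x^+=2x+u+w$ with $w\in[0,1]^2$, a square target, and a safe set that is a finite union of polygons. From dimension three on, the same holds for $x^+=ax+u+w$ with any fixed rational $a>0$, which includes the single integrator and stable systems.

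The lower bounds also hold for almost-sure winning, under every density that is positive almost everywhere on the box. For integer $a$, the same problems without disturbance are searches in a finite graph. It is therefore the noise that makes them undecidable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

There are two ways to use fairness in controller synthesis for stochastic systems with a continuous state space. The first builds a \emph{finite abstraction} and solves a fair game on it~\cite{MMSS24}. This always terminates, but it only under-approximates the winning domain. The second, recently proposed by Nazeri et al.~\cite{NASS26}, imposes \emph{topological fairness} on the continuous system itself and evaluates a nested fixed point over sets of states. For reach-avoid objectives this gives the fair winning domain exactly, but termination of the iteration is an assumption, checked separately for each example.

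There is a reason to hope that one method could be both exact and terminating. The usual undecidability proofs for continuous dynamics store a computation in the digits of the state. A disturbance of fixed size overwrites these digits at every step, and a bounded safe set holds only finitely many disjoint successor sets. The system therefore looks much like a finite one, particularly when its dynamics is linear. This suggests the following question:

\begin{center}
\emph{For which systems is the fair winning domain computable?}
\end{center}

We show that the hope is justified on the line and fails in the plane, where it fails for one of the simplest linear systems.

\paragraph{Contribution.}
We consider semialgebraic systems with finitely many inputs, a bounded safe set, and an additive box disturbance. Our first result describes the fair winning domain without any termination assumption, in terms of finitely many robust controlled invariant sets (Theorem~\ref{thm:structure}). This places the membership problem in the class $\Sigma^0_2$ of the arithmetical hierarchy. For scalar systems, the disturbance bounds the number of components of these invariant sets. We obtain an algorithm that computes the fair and the almost-sure winning domains exactly, also for nonlinear and discontinuous dynamics (Theorem~\ref{thm:scalar}).

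Our main result, Theorem~\ref{thm:hard}, concerns the linear systems
\begin{equation}
  \label{eq:linear}
  x(k+1)=a\,x(k)+u(k)+w(k),\qquad w(k)\in[0,1]^n .
\end{equation}
The dimension $n$ and the rational gain $a$ are fixed. An instance consists of a finite input set, a safe set that is a finite union of polytopes, a target cube, and an initial state. We prove that fair winning is $\Sigma^0_2$-complete, and almost-sure winning is $\Sigma^0_2$-hard,
\[
  \text{if } n=2 \text{ and } a>1, \qquad\text{and if } n\geq3 \text{ and } a>0 .
\]
Hence no algorithm decides these problems, and no computable sequence of discretizations converges to the right answer on all instances. The winning domain of a planar linear system may not even be definable in an o-minimal structure.

The dynamics in~\eqref{eq:linear} does no computing of its own. If $a$ is an integer and the disturbance is removed, all trajectories from a rational state stay in one lattice, and the problem becomes a search in a finite graph. In our reduction the computation takes place where a corner of the successor set approaches a vertex of a polygon. On a logarithmic scale, the slopes of the polygon's edges become incommensurable constants, and these are enough to store counters.

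\paragraph{Related work.}
Abstraction-based methods approximate the almost-sure winning domain of linear~\cite{SKCCCB17} and nonlinear~\cite{MMSS24} stochastic systems. Kordabad et al.~\cite{KMMS25} show that polynomial certificates are incomplete for almost-sure reachability. For controlled reach-avoid problems, our lower bound extends such incompleteness to every algorithmically checkable form of certificate. Our upper bound reuses two arguments of~\cite{NASS26}, namely descent along ranks and the round-robin environment, but does not need their iteration to converge.

Reachability is undecidable for noiseless piecewise-affine maps of the plane~\cite{KCG94}, and for linear systems whose input set is a finite union of affine subspaces, with the matrix and the dimension as part of the instance~\cite{FOPSW19}. The closest lower bounds concern games in which the players add vectors to a position. Robot games are undecidable in dimension two~\cite{NPR16}, but are played on the unbounded integer lattice. In the Minkowski games of Le Roux, Pauly, and Raskin~\cite{LPR17}, one player picks a set and the other picks a vector from it. They prove undecidability for safety objectives with moves and safe sets given by rational linear inequalities, the shapes of the moves being part of the instance. The case $a=1$ of~\eqref{eq:linear} is a game of this kind with a reach-avoid objective, in which the dimension is fixed, the safe set is bounded, and all moves are translates of one cube.

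Noise is more often seen as a remedy for undecidability~\cite{Fra99,AB01,BGR12}. These results concern arbitrarily small perturbations or the approximation of statistical quantities, whereas we ask an exact question about a disturbance of known size. Finally, the use of an irrational constant to store counters in bounded real registers is due to Miller~\cite{Mil00}, in the setting of timed automata. Since equalities have probability zero, we need a version with strict tests only. Doyen~\cite{Doy07} removed equality tests from a related reduction for parametric timed automata.

\section{Preliminaries}
\label{sec:prelims}

We write $S^\circ$ for the interior of $S\subseteq\R^n$ and $S\pm S'$ for $\{s\pm s'\mid s\in S,\ s'\in S'\}$. The terms \emph{null} and \emph{almost every} refer to Lebesgue measure. A \emph{basis ball} is an open ball with rational center and radius. We recall the model of~\cite{NASS26}.

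\begin{definition}[Systems and Plays]
  A system on $\R^n$ has a finite input set $\U$, a Borel map $f\colon\R^n\times\U\to\R^n$, and a compact box $\W$ with non-empty interior. In state $x$, the controller picks $u\in\U$, and the environment picks the next state in
  \[
    \Post(x,u)\defeq f(x,u)+\W .
  \]
  We call $f(x,u)$ the \emph{center} of this step. Controller strategies are Borel functions of the history. A basis ball is \emph{enabled} at a step if it lies in the successor set. A play is \emph{fair} if each basis ball that is enabled at infinitely many steps contains the next state at infinitely many of these steps.
\end{definition}

\begin{definition}[Winning Domains]
  Given a safe set $Q$ and a target $T\subseteq Q$, a play is won if it reaches $T$ without leaving $Q$ before. The domain $\Win^\fair$ consists of the states from which some strategy wins all fair plays. The domain $\Win^\prob$ consists of the states from which some strategy wins with probability one, when the disturbances are i.i.d.\ with a law $\mu$ that has an almost everywhere positive density on $\W$.
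\end{definition}

We use three facts. The first two are Theorem~3.3 and Lemma~4.13 of~\cite{NASS26}. The third follows by conditioning on the next state.
\begin{enumerate}[(F1),leftmargin=2.6em]
  \item Under every strategy, almost every play is fair. Hence $\Win^\fair\subseteq\Win^\prob$.
  \item There is a \emph{round-robin rule} that selects an enabled basis ball after each history, such that every play that from some step on always moves into the selected ball is fair.
  \item A strategy that wins almost surely after a history still does so after almost every next state. In particular, each $x\in\Win^\prob\setminus T$ lies in $Q$ and has an input $u$ for which almost every point of $\Post(x,u)$ is in $\Win^\prob$.
\end{enumerate}

The following assumption is in force throughout the paper.

\begin{assumption}[Effective Instances]
  \label{ass:effective}
  The maps $f(\cdot,u)$ and the sets $Q$ and $T$ are semialgebraic and given by formulas with rational coefficients. The set $Q$ is bounded, and $\W$ has rational corners.
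\end{assumption}

We use that the real field has effective quantifier elimination and that a semialgebraic map on $\R^n$ is continuous on a dense open set~\cite{BPR06}. The class $\Sigma^0_2$ consists of the properties of the form $\exists i\,\forall k\,\psi$ with $\psi$ decidable. Hardness refers to computable many-one reductions~\cite{Soa87}.

\section{Synthesis without Finite Convergence}
\label{sec:synthesis}

In this section we separate invariance from progress. Section~\ref{sec:structure} characterizes $\Win^\fair$ in every dimension, and Section~\ref{sec:scalar} turns the characterization into an algorithm for scalar systems.

\subsection{Invariance and Progress}
\label{sec:structure}

It is convenient to work with sets of centers. For $A\subseteq\R^n$, let
\begin{align*}
  \Dom(A)&\defeq T\cup\{x\in Q\mid \exists u\in\U: f(x,u)\in A\},\\
  \Psi^\fair(A)&\defeq\{z\mid z+\W\subseteq\Dom(A)\},\\
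  \Psi^\prob(A)&\defeq\{z\mid (z+\W)\setminus\Dom(A)\text{ is null}\}.
\end{align*}
Cover $Q-\W$ by a finite family $\Cells$ of closed rational boxes, called \emph{cells}, whose sides are half as long as those of $\W$. The \emph{core} of a cell $C$ is the box $\bigcap_{z\in C}(z+\W)$, which has non-empty interior.

For $\Fam\subseteq\Cells$ and $s\in\{\fair,\prob\}$, put $A_0\defeq\bigcup\Fam$ and
\begin{equation}
  \label{eq:inv}
  A_{k+1}\defeq A_0\cap\Psi^s(A_k),\qquad \Inv^s(\Fam)\defeq\bigcap_{k\in\N}A_k .
\end{equation}
The sets $A_k$ decrease. They are semialgebraic and computable, since a semialgebraic set is null exactly if its interior is empty. As $\U$ is finite, $\Dom$ commutes with intersections of decreasing sequences, and so does $\Psi^s$. Thus $\Inv^s(\Fam)$ is a Borel set, it solves $A=A_0\cap\Psi^s(A)$, and it contains every set $E$ with $E\subseteq A_0\cap\Psi^s(E)$.

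\begin{definition}[Ladders]
  A \emph{ladder} for $A\subseteq\R^n$ is a finite sequence $B_1,\dots,B_\ell$ of basis balls such that each $x\in B_i\setminus T$ lies in $Q$ and has an input $u$ and an index $j<i$ with
  \begin{equation}
    \label{eq:ladder}
    f(x,u)\in A\qquad\text{and}\qquad B_j\subseteq\Post(x,u).
  \end{equation}
  A ball that occurs in a ladder for $A$ is a \emph{rung} for $A$. A family $\Fam\subseteq\Cells$ is \emph{$s$-live} if the core of each of its cells contains a rung for $\Inv^s(\Fam)$.
\end{definition}

A concatenation of ladders is a ladder, and a basis ball inside a rung is a rung.

\begin{theorem}[Characterization]
  \label{thm:structure}
  Under Assumption~\ref{ass:effective}, the identity
  \begin{equation}
    \label{eq:structure}
    \Win^s=\bigcup\bigl\{\Dom(\Inv^s(\Fam))\bigm| \Fam\subseteq\Cells\text{ is $s$-live}\bigr\}
  \end{equation}
  holds for $s=\fair$. The problem of deciding whether a rational state lies in $\Win^\fair$ is in $\Sigma^0_2$.
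\end{theorem}

A fair play has to climb down a ladder, which gives one inclusion. For the other, we show that the environment can avoid the target fairly as long as no rung is enabled. This rests on the following lemma, in which $\Prog(A)$ denotes the set of all $z$ such that $z+\W$ contains a rung for $A$.

\begin{lemma}[Progress]
  \label{lem:progress}
  Let $A\subseteq\R^n$, $P\defeq\Prog(A)$, and $G\defeq\Dom(A\cap P)$.
  \begin{enumerate}[(i)]
    \item Every rung lies in $G$, and every non-empty open subset of $G$ contains a rung.
    \item $P=G^\circ-\W$, and $P$ is the least set $R$ that satisfies $\Dom(A\cap R)^\circ-\W\subseteq R$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) The first claim follows from~\eqref{eq:ladder}. Let $V\subseteq G$ be non-empty and open, and shrink it so that all maps $f(\cdot,u)$ are continuous on it. Consider the inputs in turn. If $f(x,u)\in P$ for some $x\in V$, choose a rung $B^u$ whose closure lies in the interior of $\Post(x,u)$. Then shrink $V$ to a neighborhood of $x$ on which $B^u\subseteq\Post(\cdot,u)$. At the end, every $x\in V\setminus T$ lies in $Q$ and has an input $u$ with $f(x,u)\in A\cap P$, and for this input $B^u\subseteq\Post(x,u)$. Any basis ball in $V$ can thus be appended to a ladder that contains all the $B^u$.

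  (ii) We have $z\in G^\circ-\W$ exactly if $z+\W^\circ$ meets $G^\circ$. By~(i), this is equivalent to $z\in P$. If $R$ satisfies the stated inclusion, induction along a ladder shows that each rung lies in $\Dom(A\cap R)^\circ$. Hence $P\subseteq R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
  \textbf{Soundness ($\supseteq$).}
  Let $\Fam$ be $\fair$-live and $A\defeq\Inv^\fair(\Fam)$. Take one ladder $B_1,\dots,B_\ell$ that has a ball in the core of each cell of $\Fam$. In a state $x\in\Dom(A)\setminus T$, the controller takes the least $i$ with $x\in B_i$ and plays the first input that satisfies~\eqref{eq:ladder} for some $j<i$. If there is no such $i$, it plays the first input with $f(x,u)\in A$. This strategy is Borel and keeps the play in $\Dom(A)\subseteq Q$ until $T$ is reached.

  Suppose that a fair play stays in $\Dom(A)\setminus T$ forever. All its centers lie in cells of $\Fam$, so some $B_i$ is enabled infinitely often. Take the least such $i$. By fairness $B_i$ is visited infinitely often, and each visit enables a ball $B_j$ with $j<i$. This contradicts the choice of $i$.

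  \smallskip\noindent\textbf{Completeness ($\subseteq$).}
  The empty family accounts for $T$. Let a strategy $\rho$ win all fair plays from $x_0\notin T$. Call a history from $x_0$ \emph{pending} if it follows $\rho$, ends with an input, and has no state in $T$. By~(F2) it extends to a fair play, so its states lie in $Q$. The set $E$ of last centers of pending histories therefore satisfies $x_0\in\Dom(E)$ and $E\subseteq\Psi^\fair(E)$. Let $\Fam$ consist of the cells that meet $E$, and let $A\defeq\Inv^\fair(\Fam)$. Then $E\subseteq A$, and it remains to show that $\Fam$ is $\fair$-live.

  Define $P$ and $G$ as in Lemma~\ref{lem:progress}, and observe the following.
  \begin{quote}
    $(*)$ If a pending history is extended by a state outside $G$ and the reply of $\rho$, the result is pending and its last center is outside $P$.
  \end{quote}
  Indeed, the new state is not in $T$, so it is in $Q$ and the new center is in $E\subseteq A$. If that center were in $P$, the state would be in $G$.

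  Suppose that the core of some $C\in\Fam$ contains no rung, and take a pending history with last center in $C$. By Lemma~\ref{lem:progress}(i), the environment can move to a point of the core outside $G$. By~$(*)$, the next successor set contains no rung, so the ball selected by the round-robin rule has a point outside $G$. Repeating this choice gives a fair play that never reaches $T$, a contradiction.

  \smallskip\noindent\textbf{Complexity.}
  There are finitely many pairs $(u,j)$ in~\eqref{eq:ladder}. A sequence of balls is therefore a ladder for $\bigcap_kA_k$ exactly if it is a ladder for every $A_k$. Hence $x_0\in\Win^\fair$ if and only if there are a family $\Fam$ and a finite sequence of basis balls, with a ball in each core of $\Fam$, such that for all $k$ the sequence is a ladder for $A_k$ and $x_0\in\Dom(A_k)$. For given $k$, this is decidable by quantifier elimination.
\end{proof}

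\subsection{Scalar Systems}
\label{sec:scalar}

\begin{theorem}[Computability on the Line]
  \label{thm:scalar}
  Under Assumption~\ref{ass:effective} with $n=1$, the domains $\Win^\fair$ and $\Win^\prob$ are semialgebraic, and formulas for them can be computed from the instance. The domain $\Win^\prob$ does not depend on $\mu$.
\end{theorem}

The iteration~\eqref{eq:inv} need not stop. On the line, however, its limit has a shape that is known in advance, so we can solve for the limit directly.

\begin{lemma}[Few intervals]
  \label{lem:intervals}
  Let $n=1$ and $M\defeq|\Cells|+\lceil\operatorname{diam}Q/\operatorname{diam}\W\rceil+2$. Each set $\Inv^s(\Fam)$ and each set $\Prog(A)$ is a union of at most $M$ intervals, possibly degenerate.
\end{lemma}

\begin{proof}
  Let $S\defeq\R\setminus\Dom(A)$, and let $S'$ be the set of points all of whose neighborhoods meet $S$ in a non-null set. The complements of $\Psi^\fair(A)$ and $\Psi^\prob(A)$ are $S-\W$ and $S'-\W^\circ$. The components of these two sets, and those of $\Prog(A)=G^\circ-\W$, have length at least $\operatorname{diam}\W$. The sets $\Psi^s(A)$ and $\Prog(A)$ lie in $Q-\W$, so they have at most $M-|\Cells|$ components. Intersecting with $\bigcup\Fam$ adds at most $|\Cells|$ components.
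\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
  We first prove~\eqref{eq:structure} for $s=\prob$. With $A=\Inv^\prob(\Fam)$, the strategy from the soundness proof almost surely keeps the play in $\Dom(A)$ until $T$ is reached. By~(F1), the same descent shows that it wins almost surely.

  For the converse, let $\rho$ win almost surely from $x_0\notin T$, and require of a pending history also that $\rho$ wins almost surely after it. By~(F3), $x_0\in\Dom(E)$ and $E\subseteq\Psi^\prob(E)$. Define $\Fam$ as before and let $A\defeq\Inv^\prob(\Fam)\supseteq E$. Then $(*)$ holds for almost every next state. By Lemma~\ref{lem:intervals}, $G$ is a finite union of intervals, so $G\setminus G^\circ$ is finite. An interval that contains no rung thus meets $G$ in a null set. If the core of some $C\in\Fam$ contains no rung, take a pending history with last center in $C$. The next state is in the core with positive probability. On this event, $(*)$ shows that almost surely all later states are outside $G\supseteq T$, a contradiction.

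  It remains to evaluate~\eqref{eq:structure}. A union of at most $M$ bounded intervals is described by $2M$ reals and one of finitely many patterns of open and closed ends. We can therefore quantify over such sets in the first-order theory of the reals. By Lemma~\ref{lem:intervals}, $\Inv^s(\Fam)$ is the largest such set $A$ with $A\subseteq A_0\cap\Psi^s(A)$, and $\Prog(A)$ is the least such set that satisfies the inclusion in Lemma~\ref{lem:progress}(ii). A core contains a rung exactly if its interior meets $G^\circ$. So~\eqref{eq:structure} is a first-order definition that does not mention $\mu$, and quantifier elimination completes the proof.
\end{proof}

\begin{example}[A non-terminating iteration]
  Let $f(x)=2x-2$ with a single input, $\W=[0,1]$, $Q=[-2,2]$, and $T=[-2,0]$. The first inner iteration of~\cite{NASS26} produces the sets $[-2,2-2^{2-m})$ for $m\geq2$ and never stops. The winning domains are nevertheless simple: $\Win^\fair=\Win^\prob=[-2,1]$. From $(0,1]$ the play stays in $[-2,1]$ until it reaches $T$, from $(0,\frac34]$ it reaches $T$ within two steps, and staying in $(\frac34,1]$ forever is unfair. From $x>1$, disturbances close to $1$ drive the state out of $Q$.
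\end{example}

\section{Undecidability for Linear Systems}
\label{sec:hard}

We now show that the bound of Theorem~\ref{thm:structure} is attained in every dimension that Theorem~\ref{thm:scalar} leaves open.

\begin{theorem}[Undecidability]
  \label{thm:hard}
  Fix $n$ and $a\in\Q$ such that either $n=2$ and $a>1$, or $n\geq3$ and $a>0$. Let $f(x,u)=ax+u$ and $\W=[0,1]^n$. Given a finite set $\U\subset\Q^n$, a finite union $Q$ of compact rational polytopes, a closed rational cube $T\subseteq Q$, and $x_0\in\Q^n$,
  \begin{enumerate}[(i)]
    \item deciding $x_0\in\Win^\fair$ is $\Sigma^0_2$-complete, and
    \item deciding $x_0\in\Win^\prob$ is $\Sigma^0_2$-hard, for every $\mu$ with an almost everywhere positive density on $\W$.
  \end{enumerate}
\end{theorem}

Section~\ref{sec:programs} simulates counter machines by recursive equations between open subsets of $\R$. Section~\ref{sec:rooms} gives the linear system a finite control structure. Section~\ref{sec:plane} lets the controller and the environment evaluate the equations in the plane, and Section~\ref{sec:space} removes the condition $a>1$ with the help of a third coordinate.

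\subsection{Interval Programs}
\label{sec:programs}

Fix a rational $b>1$, and let $\Lambda\defeq\{\log_b q\mid q\in\Q,\ q>0\}$. This is an additive group that contains $\Z$. As $\log_b2$ and $\log_b3$ are not both rational, it also contains an irrational $\theta\in(0,1)$, which we fix.

\begin{definition}[Interval Program]
  An \emph{interval program} has finitely many variables, which denote subsets of $\R$, and rules numbered $1,\dots,m$. A rule has the form $X\leftarrow\beta$, where the \emph{head} $X$ is a variable. The \emph{body} $\beta$ is either a bounded open interval with ends in $\Lambda$, in which case the rule is a \emph{fact}, or an intersection of one or more \emph{atoms}
  \[
    Y+(k-c,\,k+c),
  \]
  with a variable $Y$, an integer $k\geq m+4$, and $c\in\Lambda\cap(0,3]$.
\end{definition}

At stage $0$ all variables are empty. At the next stage, each variable is the union of the bodies of its rules, evaluated at the current stage. The union over all stages is the \emph{least solution}, and $J_i$ denotes the value of the body of rule $i$ in it. All these sets are open. No $J_i$ has a point below all the facts, and translating all facts by an integer translates every $J_i$ by that integer.

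\begin{lemma}[Hardness of interval programs]
  \label{lem:programs}
  Deciding whether $J_m$ is bounded is $\Sigma^0_2$-hard, for programs whose last rule is not a fact.
\end{lemma}

\begin{proof}
  Consider a deterministic two-counter machine that starts with empty counters and never halts. Each instruction either increments a counter, or tests a counter and decrements it if it is positive. Deciding whether a marked state $q^*$ is visited only finitely often is $\Sigma^0_2$-hard: the machine can simulate the enumeration of a recursively enumerable set and visit $q^*$ once for each new element~\cite{Min67}, and finiteness of such sets is $\Sigma^0_2$-complete~\cite{Soa87}.

  \smallskip\noindent\textbf{Configurations as intervals.}
  Let $e(\nu)$ be the fractional part of $(\nu+1)\theta$. For $\nu\in\N$ these numbers are distinct, lie in $(0,1)$, and differ from $1-\theta$, and $e(0)=\theta$. We store a configuration in registers, each of which holds an open subinterval of $(0,2)$, possibly empty:
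  \begin{itemize}[leftmargin=1.5em]
    \item $O=(0,1)$;
    \item for each machine state $q$, a flag $S_q$ that equals $O$ if $q$ is the current state and is empty otherwise;
    \item for each counter, with value $\nu$, a register $C=(v,v+1)$, where $v=e(\nu)$;
    \item a register $N$ with $\theta\in N\subseteq(0,1)$ that contains $e(\nu)$ for no positive value $\nu$ taken so far by a counter. Initially $N=(0,1)$.
  \end{itemize}
  Thus a counter is zero exactly if $v\in N$. A \emph{term} is an expression $(R+\delta)\cap(R'+\delta')$ with registers $R,R'$ and $\delta,\delta'\in\Lambda\cap[-1,1]$. This includes $R+\delta$. For $\gamma\in\{\theta,1-\theta\}$,
  \begin{align*}
    v<\gamma&\iff C\cap(O+\gamma-1)\neq\emptyset,\\
    v>\gamma&\iff (C-1)\cap(O+\gamma)\neq\emptyset,\\
    v\in N&\iff N\cap C\neq\emptyset\ \text{ and }\ N\cap(C-1)\neq\emptyset .
  \end{align*}
  The instruction of state $q$ becomes two or three of the following guarded commands, with simultaneous assignments.
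  \begin{center}\small
  \begin{tabular}{llll}
    \toprule
    case & guard & new $C$ & new $N$\\
    \midrule
    increment & $v<1-\theta$ & $C+\theta$ & $N\cap(C+\theta-1)$\\
    increment & $v>1-\theta$ & $C+\theta-1$ & $N\cap(C+\theta-1)$\\
    \midrule
    zero & $v\in N$ & $C$ & $N$\\
    decrement & $v>\theta$ & $C-\theta$ & $N$\\
    decrement & $v<\theta$ & $C+1-\theta$ & $N$\\
    \bottomrule
  \end{tabular}
  \end{center}
  Each command also has the guard $S_q\neq\emptyset$. It assigns $O$ to the flag of the next state, empties the other flags, and copies the remaining registers. In an increment, $C+\theta-1$ contains $\theta$ and has the new value of $v$ as an endpoint, so the invariant on $N$ is preserved. In each configuration of the run, exactly one command is enabled, and it produces the next configuration.

  \smallskip\noindent\textbf{Commands as rules.}
  For an open interval $I$ and $\delta\in\Lambda\cap[-1,1]$,
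  \begin{equation}
    \label{eq:shift}
    I+\delta=\bigl(I+(\delta,\,4-\delta)\bigr)\cap\bigl(I+(-4-\delta,\,\delta)\bigr).
  \end{equation}
  The two added intervals have midpoints $\pm2$ and radii in $\Lambda\cap[1,3]$. For each term $\tau$ in use, introduce a variable $V_\tau$ and the rule $V_\tau\leftarrow\tau$, with both shifts written as in~\eqref{eq:shift}. For each command, with guard terms $\sigma_1,\dots,\sigma_g$, and each of its assignments of a term $\tau$ to a register $R$, introduce the rule
  \[
    R\leftarrow (V_\tau+0)\cap\bigcap_{h=1}^{g}\bigl(V_{\sigma_h}+(-3,3)\bigr),
  \]
  where $V_\tau+0$ is again written as in~\eqref{eq:shift}. Terms take values inside $(-1,3)$. Hence $V_\sigma+(-3,3)$ is empty if $V_\sigma$ is empty, and contains $(0,2)$ otherwise.

  Evaluate these rules in rounds. In round $0$, the registers hold the initial configuration and the $V_\tau$ are empty. The value $X^{(t+1)}$ of a variable $X$ is the union of its bodies, evaluated on the values of round $t$. By induction, the registers hold the $t$-th configuration in round $2t$ and are empty in odd rounds. The $V_\tau$ hold the values of their terms in odd rounds and are empty in even rounds. In every round, every atom has a value inside $(-6,8)$.

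  \smallskip\noindent\textbf{Rounds as positions.}
  Add the non-empty initial register values as facts, and add a last rule $X_*\leftarrow S_{q^*}+(-1,1)$ with a new variable $X_*$. Let $m$ be the number of rules, and translate the interval in every atom by $D\defeq m+14$. The result is an interval program. The sets $tD+(-6,8)$ are pairwise disjoint, so contributions from different rounds never intersect. By induction on the stage, the least solution is
  \[
    X=\bigcup_{t\in\N}\bigl(tD+X^{(t)}\bigr).
  \]
  Thus $J_m$ is bounded exactly if $q^*$ is visited finitely often.
\end{proof}

\subsection{Rooms and Ports}
\label{sec:rooms}

Let $n\geq2$, $a>0$, and $\epsilon\defeq\frac14\min\{1,1/a\}$. A \emph{room} $r$ is a cube $o_r+[0,\frac54]^n$, whose origin $o_r$ will be chosen later. A \emph{port} of $r$ is a set $o_r+v+\Pi$, where $v\in\{0,\frac12,1\}^n$ is its \emph{anchor} and $\Pi\subseteq(0,\epsilon)^n$ is an open rational polyhedron. The state $o_r+v+p$ has \emph{local coordinates} $p$.

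A \emph{link} from this port to a room $r'\neq r$ is the input $o_{r'}-a(o_r+v)$. At local coordinates $p$, its successor set is $o_{r'}+ap+\W$, which lies in $r'$. This set contains the state with local coordinates $p'$ in a port of $r'$ with anchor $v'$ if and only if, for all coordinates $h$,
\begin{equation}
  \label{eq:step}
  p'_h\geq a\,p_h\ \text{ if } v'_h=0,\qquad p'_h\leq a\,p_h\ \text{ if } v'_h=1 .
\end{equation}
Coordinates with $v'_h=\frac12$ are unconstrained.

A \emph{layout} is a finite set of rooms with the following structure. A room has at most one port, or two ports whose anchors differ by $(1,-1,0,\dots,0)$. Each port either has links or is a \emph{hole}, which will be unsafe. There are two \emph{waiting rooms} without ports, and one other room is the \emph{entrance}. The input $u_{\mathrm{start}}$ is defined like a link from the first waiting room, with anchor $(\frac12,\dots,\frac12)$, to the entrance. We use local coordinates relative to this anchor throughout that room. A state of a non-waiting room is \emph{free} if it lies in no port. An input is \emph{fatal} at a state if the successor set has a non-empty open subset outside $Q$.

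\begin{lemma}[Realization]
  \label{lem:rooms}
  From a layout one can compute origins and data $\U,Q,T$ as in Theorem~\ref{thm:hard}, such that $\U$ contains the links and $u_{\mathrm{start}}$, the rooms and $T$ are pairwise disjoint, a state of a room is in $Q$ exactly if it is in no hole, and the following hold.
  \begin{enumerate}[(i)]
    \item From a free state, the controller wins every play.
    \item In a port, every input other than its links is fatal.
    \item In a waiting room, some input has its successor set inside the other waiting room. All non-fatal inputs are of this kind, except possibly $u_{\mathrm{start}}$ at the states of the first waiting room with $ap\in[0,\frac14]^n$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Write the free states of each room $r$ as a finite union of compact rational polytopes $o_r+K$. For each of them, add an \emph{exit} $o_K+aK+\W$ and the input $o_K-ao_r$. At a state $o_r+y$, the successor set of this input lies in the exit if $y\in K$. If $y\notin K$, a linear functional separating $y$ from $K$ shows that it does not. Add also the target $T\defeq o_T+[0,\frac54]^n$. We call rooms, exits, and $T$ \emph{regions}, and let $Q$ be their union without the holes.

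  The centers whose successor set fits into a cube of side $\frac54$ form a cube of side $\frac14$. Finitely many rational inputs therefore suffice to move every state of an exit into $T$, and every state of a waiting room into the other one. Adding these inputs gives~(i) and the first part of~(iii).

  Each input is designed to lead from a region $r$ to a region $r'\neq r$, and equals $o_{r'}-ao_r$ plus a vector that does not depend on the origins. If it is used in a region $h\neq r$, its successor set lies within a fixed distance of $o_{r'}+a(o_h-o_r)$. For every region $g$, the expression
  \[
    o_{r'}+a(o_h-o_r)-o_g
  \]
  is a non-zero linear function of the origins, because the coefficient of $o_r$ is negative. Choose distinct rational origins at which none of these finitely many functions vanishes, and multiply them by a large integer. Then every input is fatal outside the region it was designed for. Inside that region, its successor set meets no region other than $r'$, so the input is fatal unless the successor set lies in $r'$.

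  This gives the rest of~(iii). For~(ii), it remains to consider a link of the other port of the same room. It has center $o_{r'}+a(p\pm(1,-1,0,\dots,0))$. One coordinate of this offset is negative, so the link is fatal.
\end{proof}

\subsection{The Plane}
\label{sec:plane}

Let $n=2$ and $b\defeq a>1$. To local coordinates with $0<p_2<p_1$ we assign the closed interval
\[
  I(p)\defeq[-\log_b p_1,\ -\log_b p_2],
\]
called the \emph{token} of the state. We use two kinds of ports. By~\eqref{eq:step}, a link played at token $I$ allows the environment to enter them as follows.
\begin{itemize}[leftmargin=1.5em]
  \item A \emph{growing port of width} $c\in\Lambda$ has anchor $(0,1)$ and is defined by $p_2<p_1<b^cp_2$. It can be entered with the tokens $I'\supseteq I-1$ of length less than $c$.
  \item A \emph{shrinking port} has anchor $(1,0)$ and is defined by $p_2<p_1$. It can be entered with the tokens $I'\subseteq I-1$.
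\end{itemize}
In both cases $I'$ must also lie above $y_0\defeq-\log_b\epsilon$. The slope $b^c$ is rational by the definition of $\Lambda$.

Take an interval program, and translate its facts so that all $J_i$ lie above $y_0+m+3$. For each atom $Y+(k-c,k+c)$ of each rule $i$, build a \emph{corridor} of rooms numbered $1,\dots,k-i+m$. Each room but the last has a growing port of width $c$, with one link, to the next room. For each rule $j$ with head $Y$, room $k-i+j$ also has a \emph{gate of type $j$}, defined as follows.
\begin{itemize}[leftmargin=1.5em]
  \item If rule $j$ is not a fact, the gate is a shrinking port, with a link to the first room of the corridor of each atom of rule $j$.
  \item If rule $j$ is a fact, the gate is a hole. It is the part of a shrinking port on which $I(p)+j\subseteq J_j$, an open rational triangle.
\end{itemize}
Since $k-i+j\geq2$, the first room of a corridor has no gate. The entrance has a single port, which is a gate of type $m$ with its anchor changed to $(1,\frac12)$. We realize this layout by Lemma~\ref{lem:rooms}, and let $x_0$ be the origin of the first waiting room.

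At a gate of type $i$ with a short token near $y$, the environment in effect claims that $y+i\in J_i$. The controller challenges one atom, and the environment justifies it by moving to the gate of a rule for that atom's variable. The next lemma makes this precise.

\begin{lemma}[Gates]
  \label{lem:gates}
  Consider a gate of type $i$.
  \begin{enumerate}[(i)]
    \item From a state of the gate with token $I$ and $(I+i)\cap J_i=\emptyset$, the controller wins every play.
    \item If $y+i\in J_i$, there is $\eta>0$ such that all local coordinates $p$ with $I(p)\subseteq(y-\eta,y+\eta)$ give states that belong to the gate and are outside $\Win^\prob$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) By the hypothesis the state is not in a hole, so rule $i$ is not a fact. Let $y\defeq\min I$. The controller takes the first atom with $y+i\notin Y+(k-c,k+c)$ and follows its corridor. This choice is Borel, since atoms are open sets. As long as the play stays in growing ports, the token in room $t$ contains $y-t$ and has length less than $c$. The play either reaches a free state, from which the controller wins, or enters a gate of some type $j$ in room $t=k-i+j\geq2$. In the second case the new token $I'$ lies in $(y-t-c,\,y-t+c)$, that is,
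  \[
    I'+j\subseteq(y+i-k-c,\ y+i-k+c).
  \]
  The right-hand side is disjoint from $Y\supseteq J_j$, so the hypothesis of~(i) holds again. Moreover, $\min I'+j<\min I+i-1$. As tokens lie above $y_0$, the second case can occur only finitely often.

  (ii) We use induction on the first stage at which the body of rule $i$ contains $y+i$. For a fact, the claim holds because $J_i$ is open and holes are outside $Q$. Otherwise, consider an atom $Y+(k-c,k+c)$ of rule $i$. There are a rule $j$ with head $Y$ and a point $y'+j$ that belongs to its body at an earlier stage, such that
  \[
    |y-(y'+t)|<c,\qquad\text{where } t\defeq k-i+j .
  \]
  Let $\eta'$ be given by the induction hypothesis for $y'$ and the gate in room $t$ of the corridor. Choose closed intervals $L_0,\dots,L_{t-1}$ of length less than $c$, each in the interior of the next, with $y,\,y'+t\in L_0^\circ$. Choose also a token $I'\subseteq(L_0^\circ-t)\cap(y'-\eta',y'+\eta')$. From any token inside $L_0$, the environment can pass along the corridor with the tokens
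  \[
    L_1-1,\ L_2-2,\ \dots,\ L_{t-1}-(t-1),\ I' .
  \]
  These lie above $y'-3>y_0$, and all inequalities in~\eqref{eq:step} are strict. The corresponding states therefore have open neighborhoods $V_1,\dots,V_t$ in their ports with the following properties. The set $V_1$ lies in the successor set of the initial state, $V_{s+1}$ lies in the successor set of every point of $V_s$ under its link, and $V_t$ is disjoint from $\Win^\prob$. In a growing port, every input other than the link is fatal. Applying~(F3) backwards shows that $V_1$ is disjoint from $\Win^\prob$.

  Now choose $\eta$ such that $(y-\eta,y+\eta)$ lies in the interval $L_0$ of every atom of rule $i$. At a state with a token in this range, the successor set of every input has a non-empty open subset outside $\Win^\prob$. The claim follows from~(F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $n=2$]
  We show that $x_0\in\Win^\fair$ if $J_m$ is bounded, and that $x_0\notin\Win^\prob$ otherwise. Since $\Win^\fair\subseteq\Win^\prob$, both lower bounds then follow from Lemma~\ref{lem:programs}. The upper bound is Theorem~\ref{thm:structure}.

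  Suppose that $u_{\mathrm{start}}$ is played at local coordinates $p$ with $ap\in[0,\frac14]^n$. Its successor set then consists of free states and of all states of the entrance gate with $p'_1\leq ap_1$.

  \smallskip\noindent\textbf{$J_m$ is bounded.}
  Choose $\eta\in(0,\epsilon)$ such that $p'_1\leq a\eta$ implies $(I(p')+m)\cap J_m=\emptyset$. The controller alternates between the waiting rooms until it is in the first one with $p\in(0,\eta)^n$. This open set lies in every translate of $\W$ inside that room, so every fair play reaches it. The controller then plays $u_{\mathrm{start}}$ and wins by Lemmas~\ref{lem:rooms}(i) and~\ref{lem:gates}(i).

  \smallskip\noindent\textbf{$J_m$ is unbounded.}
  If $u_{\mathrm{start}}$ is not fatal and $p_1>0$, choose $y>-\log_b(ap_1)$ with $y+m\in J_m$. By Lemma~\ref{lem:gates}(ii), the successor set has a non-empty open subset outside $\Win^\prob$. The states with $p_1=0$ form a null set that does not contain $x_0$, so they are almost surely never visited. By~(F3), an almost-surely winning strategy from $x_0$ would thus almost surely use neither $u_{\mathrm{start}}$ nor a fatal input in a waiting room. By Lemma~\ref{lem:rooms}(iii), it would stay in the waiting rooms forever and never reach $T$. Hence $x_0\notin\Win^\prob$.
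\end{proof}

\subsection{Dimension Three and Higher}
\label{sec:space}

The planar construction uses $a>1$ only to move tokens by $-1$ per step. With a third coordinate as temporary storage, slanted ports can rescale the first two coordinates by any positive rational factor.

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $n\geq3$]
  Let $b\defeq2$ and $\kappa\defeq2/a^5$. Build the layout of Section~\ref{sec:plane}, padding all anchors with $\frac12$. Tokens still depend on $p_1$ and $p_2$ only. Replace each link into a room of a corridor of width $c$ by a chain of links through four new rooms. Each of them has one port, as listed below, with anchors again padded with $\frac12$.
  \begin{center}\small
  \begin{tabular}{cll}
    \toprule
    room & anchor & inequalities of the port\\
    \midrule
    1 & $(0,1,\frac12)$ & $p_3>\kappa p_1$\\[2pt]
    2 & $(\frac12,1,0)$ & $p_1>p_3$\\[2pt]
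    3 & $(0,1,\frac12)$ & $p_3<\kappa p_2$\\[2pt]
    4 & $(0,\frac12,1)$ & $p_2<p_3$ and $p_2<p_1<2^cp_2$\\
    \bottomrule
  \end{tabular}
  \end{center}
  Let $p^0$ be the local coordinates before the chain, and $p^1,\dots,p^4$ those in the four ports. By~\eqref{eq:step}, the environment can pass through the ports exactly if all coordinates are in $(0,\epsilon)$, $p^4_2<p^4_1<2^cp^4_2$, and
  \begin{gather*}
    p^4_1\geq ap^3_1\geq a^2p^2_1>a^2p^2_3\geq a^3p^1_3>\kappa a^3p^1_1\geq\kappa a^4p^0_1,\\
    p^4_2<p^4_3\leq ap^3_3<\kappa ap^3_2\leq\kappa a^2p^2_2\leq\kappa a^3p^1_2\leq\kappa a^4p^0_2 .
  \end{gather*}
  Any other move leads to a free state. Since $\kappa a^5=2$, the interval $\tilde I\defeq I(ap^4)$ contains $I(p^0)-1$ in its interior, and it has length less than $c$.

  Conversely, the two displayed chains have no variable in common. Every interval $\tilde I$ with these two properties can therefore be obtained with all inequalities strict. The coordinates in the chains are at most a constant, depending only on $a$, times $p^4_1$. They are thus below $\epsilon$ whenever $\tilde I$ lies above a computable constant $y_1\geq y_0$. We translate the facts so that all $J_i$ lie above $y_1+m+3$.

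  The last link of the chain lets the environment enter the growing port with a token $I'\supseteq\tilde I$, or the gate with a token $I'\subseteq\tilde I$. A step along a corridor thus works as in the plane, except that $I-1$ is first enlarged to an interval $\tilde I$ of length less than $c$. The proof of Lemma~\ref{lem:gates}(i) is unchanged, because the interval $\tilde I$ in front of room $t$ contains $y-t$ and has length less than $c$. In the proof of part~(ii), we insert one more strictly nested interval of length less than $c$ after each of $L_0,\dots,L_{t-1}$. The input $u_{\mathrm{start}}$ has not been replaced, so the rest of the proof for $n=2$ applies as written.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Nazeri et al.~\cite{NASS26} observe that the verdict of a grid abstraction can change back and forth as the grid is refined. Theorem~\ref{thm:hard} shows that no refinement scheme always settles on the correct verdict.

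\begin{corollary}[No convergent procedure]
  For the systems of Theorem~\ref{thm:hard}, and for fair as well as almost-sure winning, no algorithm produces on every instance an infinite sequence of verdicts of which all but finitely many are correct. In particular, neither the winning nor the losing instances are recursively enumerable.
\end{corollary}

\begin{proof}
  With such an algorithm, an instance would be winning exactly if infinitely many verdicts say so. This is a $\Pi^0_2$ condition, and no $\Sigma^0_2$-hard set is in $\Pi^0_2$. An enumeration of the winning or of the losing instances would give such an algorithm.
\end{proof}

The conclusion of Theorem~\ref{thm:scalar} also fails in the plane if computability is left aside.

\begin{corollary}[Non-definable winning domains]
  There is an instance of Theorem~\ref{thm:hard} with $n=a=2$ for which neither $\Win^\fair$ nor $\Win^\prob$ is definable in an o-minimal expansion of the real field.
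\end{corollary}

\begin{proof}
  Take a machine that visits $q^*$ infinitely often. For either domain, let $S$ be the set of all $\xi\in(0,\epsilon)$ such that all states of the entrance gate with local coordinates close enough to $(\xi,\xi)$ are losing. This set is definable from the domain. By Lemma~\ref{lem:gates}, $2^{-y}\in S$ if $y+m\in J_m$, and $2^{-y}\notin S$ if $y+m$ is outside the closure of $J_m$. The set $J_m$ is unbounded and lies in $D\N+(-6,8)$ with $D>14$. Hence $S$ has infinitely many components.
\end{proof}

Our hard instances have a non-convex, disconnected safe set, and their input set grows with the machine. They also depend on the exact alignment of successor sets with polytopes. The lower bounds therefore say nothing about convex safe sets, such as those in the case studies of~\cite{NASS26}, or about instances whose answer is stable under perturbation.

\section{Conclusion}
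\label{sec:conclusion}

For semialgebraic systems with finitely many inputs, a bounded safe set, and an additive box disturbance, topologically fair reach-avoid games are decidable in dimension one and $\Sigma^0_2$-complete in every higher dimension. Almost-sure winning has the same threshold of decidability. The lower bounds need only a scalar gain and polyhedral sets, so the termination assumption of~\cite{NASS26} cannot be removed by a better algorithm, even for linear systems. We leave two cases open: the planar system~\eqref{eq:linear} with $0<a\leq1$, and planar linear systems with a convex safe set and a convex target.

\end{document}
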